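\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\nabla}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Sharp Rates for Gradient Descent with Local Smoothness Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

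\begin{document}
\maketitle

\begin{abstract}
A local first-order smoothness oracle (LFSO) bounds the curvature of an objective on a ball of any requested radius. Gradient descent with such an oracle is known to converge linearly to certain very flat minima. We determine which minima these are, and how fast the method is at the others. For a $C^2$ function of two or more variables with a unique minimizer, a uniform global linear rate is possible if and only if the objective is a suitable increasing function of a smooth Polyak--\L{}ojasiewicz function. At an isolated analytic minimizer with multiplicity $m$ and growth exponent $M$, a local linear rate is possible if and only if $M=m$. Otherwise, from an open set of starting points, every oracle leaves an error of order at least $k^{-(m-1)/(M-m)}$ after $k$ steps, and this is sharp. In two variables we give a formula for the exact exponent, which is always rational. In three variables, convex polynomials already realize a continuum of exponents.
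\end{abstract}

\section{Introduction}
We study how quickly gradient descent can solve
\begin{align}
    \min_{x\in\R^d} f(x),
\end{align}
when $f$ is $C^2$ and grows more slowly than a quadratic away from its minimizers. With a constant stepsize, linear rates come from the Polyak--\L{}ojasiewicz (PL) inequality $2\mu(f-\min f)\leq\|\grad f\|^2$ \cite{Karimi2016}, which fails for such functions. One remedy is to lengthen the stepsize where the curvature is small.

Several non-uniform smoothness conditions tie the stepsize to the local curvature \cite{Mei2021,Vaswani2026,Wilson2019,Zhang2020}. Berahas, Roberts and Roosta \cite{BRR} gave a general form of this idea, the local first-order smoothness oracle (LFSO). Given a point $x$ and a radius $R$, it returns a number $L(x,R)$ with
\begin{align}
    |f(y)-f(x)-\grad f(x)^T(y-x)|\leq\frac{L(x,R)}{2}\|y-x\|^2,\qquad\forall y\in B(x,R). \label{eq_lfso}
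\end{align}
They proved global linear rates for two families with flat minima. The first consists of compositions $h(g(x))$, where $g$ is smooth and PL and $h$ behaves like a power. The second is $\|Ax-b\|_{2p}^{2p}$, where $A$ has full row rank and condition number close to one. Later analyses based on local curvature, such as \cite{Fox2025,Mishkin2024}, also give sufficient conditions for fast convergence.

Necessary conditions are known for constant stepsizes. There, linear convergence is equivalent to the PL inequality or a close relative \cite{Abbas2023,Alimisis2024,HZhang2020}, and for $C^2$ functions the PL inequality forces the minimizers to form a manifold \cite{Rebjock2023}. These results do not apply to an LFSO, whose stepsizes may be unbounded. In another direction, Davis, Drusvyatskiy and Jiang \cite{DDJ} obtain nearly linear rates under fourth-order growth (see also \cite{DD2026}), using long steps that may increase $f$ and so cannot be justified by \eqref{eq_lfso}.

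Every $C^2$ function has an LFSO, so one might hope that the two families in \cite{BRR} are a small sample of what is possible. In this work we ask \emph{which flat minima an LFSO can resolve at a linear rate, and what the rate is at the others}. To our knowledge this question has not been studied.

In Section~\ref{sec_linear} we show that linear convergence is equivalent to the inequality
\begin{align}
    \dist(x,Z)\,\|\grad^2f(x)\|\leq K\|\grad f(x)\|, \label{eq_criterion}
\end{align}
where $Z$ is the set of minimizers and $K\geq1$ is a constant. If $Z$ is a single point and $d\geq2$, we prove that \eqref{eq_criterion} forces $f=h\circ g$ with $g$ smooth and PL (Theorem~\ref{thm_global}). Thus compositions are the only examples. If $Z$ is larger, the oracle can give linear convergence to solution sets that are not manifolds (Theorem~\ref{thm_local} and Example~\ref{ex_det}).

In Section~\ref{sec_analytic} we consider an isolated analytic minimizer $x^*$, where $f-f(x^*)$ grows like $r^m$ in the steepest direction and like $r^M$ along the flattest curve. If $M>m$, then from an open set of starting points every LFSO and every choice of radii gives the lower bound in
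\begin{align}
    k^{-\frac{m-1}{M-m}}\lesssim\|x_k-x^*\|\lesssim k^{-\frac{m}{2(M-m)}}. \label{eq_window}
\end{align}
For convex $f$, a natural oracle and radius give the upper bound. In Section~\ref{sec_exact} we find the exact rate of this natural method in the plane. It is determined by the real counterpart of an invariant from singularity theory, the degree of a gradient canyon \cite{KKP}. We also show that when $m$ divides $M$, every real exponent allowed by \eqref{eq_window} is attained by a convex polynomial in at most three variables. Section~\ref{sec_regression} applies these results to $\ell_{2p}$ regression with arbitrary data.

\section{Algorithmic Framework}
We first recall the method of \cite{BRR} and introduce a length scale that governs its steps. Throughout, $f\in C^2(\R^d)$ is not affine, $\eta\in(0,2)$ is fixed, $\|\cdot\|$ is the Euclidean or operator norm, and balls are closed. We write $a\lesssim b$ if $a\leq Cb$ for a constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on $f$ and $\eta$. In statements about a single sequence of iterates they may also depend on that sequence.

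\begin{definition}[\cite{BRR}]
An \emph{LFSO} for $f$ is a function $L:\R^d\times(0,\infty)\to[0,\infty)$, non-decreasing in its second argument, such that \eqref{eq_lfso} holds for all $x$ and $R$.
\end{definition}

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require An LFSO $L$, a point $x_0$ and $\eta\in(0,2)$.
\For{$k=0,1,2,\ldots$}
    \State Select $R_k>0$ with $L(x_k,R_k)>0$.
    \State Let $\widetilde R_k=\max\{R_k,\ \eta\|\grad f(x_k)\|/L(x_k,R_k)\}$ and $\lambda_k=L(x_k,\widetilde R_k)$.
    \State Let $x_{k+1}=x_k-(\eta/\lambda_k)\grad f(x_k)$.
\EndFor
\end{algorithmic}
\caption{The LFSO gradient method of \cite{BRR}.}
\label{alg}
\end{algorithm}

A \emph{run} is a sequence produced by Algorithm~\ref{alg} for some LFSO and some radii. We write $f_k=f(x_k)$ and $s_k=\|x_{k+1}-x_k\|$. For a single step we write $x$, $x^+$, $s$ and $\lambda$. The next lemma is a two-sided form of the descent lemma in \cite{BRR}.

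\begin{lemma}\label{lem_step}
Every step from a non-stationary point satisfies $s\|\grad^2f(x)\|\leq sL(x,s)\leq\eta\|\grad f(x)\|$ and
\begin{align}
    (1-\eta/2)\,s\|\grad f(x)\|\leq f(x)-f(x^+)\leq(1+\eta/2)\,s\|\grad f(x)\|. \label{eq_descent}
\end{align}
Moreover, $f\leq f(x)$ on the segment $[x,x^+]$.
\end{lemma}
\begin{proof}
Monotonicity of $L$ gives $s\leq\widetilde R$, so $sL(x,s)\leq s\lambda=\eta\|\grad f(x)\|$. Letting $y\to x$ in \eqref{eq_lfso} gives $\|\grad^2f(x)\|\leq L(x,s)$. For $t\in[0,1]$ and $y=x+t(x^+-x)$, \eqref{eq_lfso} shows that $f(x)-f(y)$ differs from $ts\|\grad f(x)\|$ by at most $t^2\eta s\|\grad f(x)\|/2$.
\end{proof}

The \emph{Hessian oracle} $L_*(x,R)=\max_{y\in B(x,R)}\|\grad^2f(y)\|$ is an LFSO by Taylor's theorem. The function $R\mapsto RL_*(x,R)$ is continuous, increases from $0$ to $\infty$, and is strictly increasing where it is positive. This permits the following definition.

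\begin{definition}
If $\grad f(x)\neq0$, let $\rho(x)$ be the solution of $\rho L_*(x,\rho)=\|\grad f(x)\|$. Otherwise let $\rho(x)=0$. A run is \emph{balanced} if it uses $L_*$ and, at non-stationary points, the radii given by $R_kL_*(x_k,R_k)=\eta\|\grad f(x_k)\|$.
\end{definition}

A balanced step has $s_k=\widetilde R_k=R_k$ and is the longest step available with $L_*$. It is the analogue for balls of the strongly adapted stepsize in \cite{Mishkin2024}.

\begin{lemma}\label{lem_rho}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item The function $\rho$ is $1$-Lipschitz, and $\rho(x)\|\grad^2f(x)\|\leq\|\grad f(x)\|$.
\item With the Hessian oracle, $s\leq\max(1,\eta)\rho(x)$ and $\|x_N-x_0\|\leq3^N\rho(x_0)$. Balanced steps also satisfy $s\geq\min(1,\eta)\rho(x)$.
\item Suppose $\grad f(x)\neq0$, the set $Z$ is closed, and \eqref{eq_criterion} holds on $B(x,\dist(x,Z)/2)$. Then $\rho(x)\geq\dist(x,Z)/(4K)$.
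\end{enumerate}
\end{lemma}
\begin{proof}
For (i), suppose $R:=\rho(x)-\|y-x\|>0$. Then $B(y,R)\subset B(x,\rho(x))$, so
\begin{align*}
    RL_*(y,R)\leq RL_*(x,\rho(x))=\|\grad f(x)\|-L_*(x,\rho(x))\|y-x\|\leq\|\grad f(y)\|.
\end{align*}
The second expression is positive, so $\grad f(y)\neq0$ and $\rho(y)\geq R$. The other claim in (i) is immediate.

For (ii), we have $sL_*(x,s)\leq\eta\rho L_*(x,\rho)$, with equality for balanced steps. Hence $s>\rho$ implies $s\leq\eta\rho$, and for balanced steps $s<\rho$ implies $s\geq\eta\rho$. By (i) we get $\rho(x_{k+1})\leq3\rho(x_k)$, and summing $s_k\leq2\cdot3^k\rho(x_0)$ bounds $\|x_N-x_0\|$.

For (iii), we may assume $\rho(x)\leq\dist(x,Z)/2$. On $B(x,\rho(x))$ the gradient norm is at most $2\|\grad f(x)\|$, so \eqref{eq_criterion} gives $L_*(x,\rho(x))\leq4K\|\grad f(x)\|/\dist(x,Z)$.
\end{proof}

\section{Characterization of Linear Convergence}\label{sec_linear}
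We treat global rates for $C^2$ functions first, and then local rates near minimizers that need not be isolated. Neither result assumes convexity.

\subsection{Global Linear Rates}
\begin{assumption}\label{ass_global}
We have $d\geq2$, and $f$ has the unique global minimizer $0$, with $f(0)=0$.
\end{assumption}

\begin{definition}
We call $f$ a \emph{PL composition} if $f=h\circ g$, where:
\begin{itemize}
\item $g:\R^d\to[0,\infty)$ has a Lipschitz gradient, $g(0)=0$, and $2\mu g\leq\|\grad g\|^2$ for some $\mu>0$;
\item $h:[0,\infty)\to\R$ is continuous, and on $(0,\infty)$ it is $C^2$ with $h'>0$ and $t|h''(t)|\leq C_hh'(t)$ for some constant $C_h$.
\end{itemize}
\end{definition}

We do not require $g$ to be $C^2$ at the origin. Hence both model problems of \cite{BRR} are PL compositions, with $h(t)=t^p$ and $g(x)=\|x\|_2^2$ or $g(x)=\|x\|_{2p}^2$. The main step is to construct $h$ and $g$ from \eqref{eq_criterion} alone.

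\begin{lemma}\label{lem_rigid}
Suppose Assumption~\ref{ass_global} holds and $\|x\|\,\|\grad^2f(x)\|\leq K\|\grad f(x)\|$ for all $x$. Then $f$ is a PL composition.
\end{lemma}
\begin{proof}
Since $d\geq2$, any nonzero $x$ and $y$ are joined by a circular arc about $0$ of angle at most $\pi$, followed by a radial segment. Gr\"onwall's inequality along this path gives
\begin{align}
    \|\grad f(y)\|\leq e^{\pi K}\max\left\{\frac{\|x\|}{\|y\|},\frac{\|y\|}{\|x\|}\right\}^K\|\grad f(x)\|. \label{eq_harnack}
\end{align}
In particular, $0$ is the only stationary point. On the sphere $\|x\|=r$, let $\omega(r)$ be the maximum of $\|\grad f\|$, and let $F_+(r)$ and $F_-(r)$ be the maximum and minimum of $f$. The functions $F_\pm$ are locally Lipschitz. Where $F_\pm'$ exists, it equals the radial derivative of $f$ at an extremal point, and at that point the gradient is radial. With $c=e^{-\pi K}$, we therefore have
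\begin{align}
    c\,\omega\leq|F_\pm'|\leq\omega\quad\text{a.e.},\qquad\text{and}\qquad F_+(r)-F_-(r)\leq\pi r\omega(r). \label{eq_envelope}
\end{align}

We claim that $F_+$ and $F_-$ are non-decreasing. For $F_+$ this holds because $f$ attains its maximum over a ball on the boundary. Suppose that $F_-(r_2)<F_-(r_1)$ with $0<r_1<r_2$. The minimum of $f$ over an annulus is attained on its boundary, so $F_-(r)\geq\min\{F_-(r_1),F_-(r')\}$ whenever $r_1<r<r'$. It follows that $F_-$ is non-increasing on $[r_2,\infty)$. As $F_-\geq0$, \eqref{eq_envelope} gives $\int_{r_2}^\infty\omega<\infty$. However, for $r\geq r_2$ we also have
\begin{align*}
    \pi r\omega(r)\geq F_+(r)-F_-(r)\geq F_-(r_1)-F_-(r_2)>0,
\end{align*}
so this integral diverges. This contradiction proves the claim.

Next we show that the level sets have bounded eccentricity. Suppose $F_-(Tr)\leq F_+(r)$ for some $r>0$ and $T>1$, and let $I=\int_r^{Tr}\omega>0$. For every $t\in[r,Tr]$,
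\begin{align*}
    \pi t\omega(t)\geq F_+(t)-F_-(t)\geq[F_+(t)-F_+(r)]+[F_-(Tr)-F_-(t)]\geq cI.
\end{align*}
Dividing by $t$ and integrating gives $\pi I\geq cI\log T$. So, fixing $T>e^{\pi/c}$, we have $F_+(r)<F_-(Tr)$ for all $r>0$.

Now take a smooth $\psi\geq0$ supported in $[1,2]$ with integral $1$, and set $H(r)=\int F_+(rt)\psi(t)\,dt$. Then
\begin{align*}
    H'(r)=r^{-2}\int F_+'(\tau)\,\tau\,\psi(\tau/r)\,d\tau.
\end{align*}
Hence $H$ is smooth on $(0,\infty)$, and \eqref{eq_harnack} and \eqref{eq_envelope} give $H'(r)\asymp\omega(r)$ and $|H''(r)|\lesssim\omega(r)/r$. Since $F_+(r)\leq H(r)\leq F_+(2r)$, we have $H(\|x\|/(2T))\leq f(x)\leq H(\|x\|)$. Thus $G=H^{-1}\circ f$ is well defined and $G(x)\asymp\|x\|$. For $x\neq0$,
\begin{align*}
    \grad G=\frac{\grad f}{H'(G)},\qquad\grad^2G=\frac{\grad^2f-H''(G)\,\grad G\,\grad G^T}{H'(G)},
\end{align*}
so \eqref{eq_harnack} and the hypothesis give $\|\grad G\|\asymp1$ and $\|\grad^2G\|\lesssim1/\|x\|$. Therefore $g=G^2$ satisfies $\|\grad g\|^2\asymp g\asymp\|x\|^2$ and has a bounded Hessian on $\R^d\setminus\{0\}$, which makes $\grad g$ Lipschitz on $\R^d$. Finally, $h(t)=H(\sqrt t)$ satisfies $2th''(t)/h'(t)=\sqrt t\,H''(\sqrt t)/H'(\sqrt t)-1$, which is bounded.
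\end{proof}

The next theorem covers two notions of linear convergence. The second allows error measures such as a residual norm.

\begin{theorem}\label{thm_global}
Suppose Assumption~\ref{ass_global} holds. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There are $C>0$ and $q\in(0,1)$ such that, from every $x_0$, some run with the Hessian oracle satisfies $\|x_k\|\leq Cq^k\|x_0\|$ for all $k$.
\item There are an LFSO, a number $q\in(0,1)$ and a Lipschitz function $V$ with $V(0)=0$ and $V(x)\geq\|x\|$ such that, from every $x$, some step satisfies $V(x^+)\leq qV(x)$.
\item Inequality \eqref{eq_criterion} holds on $\R^d$ with $Z=\{0\}$, for some $K$.
\item The function $f$ is a PL composition.
\end{enumerate}
When these hold, balanced runs achieve both (a) and (b).
\end{theorem}
\begin{proof}
If (a) holds, choose $N$ with $Cq^N\leq1/2$. Then $\|x_0\|/2\leq\|x_N-x_0\|\leq3^N\rho(x_0)$, and Lemma~\ref{lem_rho}(i) gives (c). If (b) holds, then $(1-q)\|x\|\leq V(x)-V(x^+)\lesssim s$, and Lemma~\ref{lem_step} gives (c). Lemma~\ref{lem_rigid} shows that (c) implies (d).

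Suppose (d) holds. A PL function with a Lipschitz gradient grows quadratically away from its minimizers \cite[Theorem 2]{Karimi2016}, so $\|\grad g\|^2\asymp g\asymp\|x\|^2$. Away from $0$, the function $g=h^{-1}\circ f$ is $C^2$, and the chain rule gives $\|\grad f\|\asymp h'(g)\|x\|$ and $\|\grad^2f\|\lesssim h'(g)$. This is (c), so by Lemma~\ref{lem_rho} balanced steps have $s\gtrsim\|x\|$. Writing $g=g(x)$ and $g^+=g(x^+)$, we obtain $h(g)-h(g^+)\gtrsim gh'(g)$ from \eqref{eq_descent}. Since $h'\leq2^{C_h}h'(g)$ on $[g/2,g]$, either $g^+\leq g/2$ or $g-g^+\gtrsim g$. Hence $g$ contracts by a fixed factor. This gives (a), and also (b) with $V$ a multiple of $\sqrt g$.
\end{proof}

\begin{remark}
The restriction $d\geq2$ is needed. The function equal to $x^4$ for $x\geq0$ and $x^6$ for $x\leq0$ satisfies (c), but a PL composition on $\R$ has $|f'(x)|\asymp|f'(-x)|$.
\end{remark}

\subsection{Local Linear Rates}
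\begin{assumption}\label{ass_local}
The origin is a local minimizer with $f(0)=0$. The function $f$ is $C^\infty$ near $0$, and its Taylor series at $0$ is nonzero.
\end{assumption}

Let $P$ be the first nonzero homogeneous term of this series. Its degree $m$ is the \emph{multiplicity}; note that $m$ is even and $P\geq0$. Let $Z=\{x:f(x)=0\}$. We first show that no oracle improves on $L_*$ by more than a constant factor.

\begin{lemma}\label{lem_taylor}
Suppose Assumption~\ref{ass_local} holds. There is an $R_0>0$ such that, for all non-stationary $x$ near $0$ and every step from $x$,
\begin{gather}
    s\lesssim\rho(x)\asymp\min_{2\leq i\leq m}\left(\frac{\|\grad f(x)\|}{\|D^if(x)\|}\right)^{1/(i-1)}, \label{eq_rho}\\
    s^m\lesssim f(x)-f(x^+), \label{eq_cost}\\
    |f(y)-f(x)|\lesssim\left(\frac{R}{\rho(x)}\right)^m\rho(x)\|\grad f(x)\|\quad\text{if }\max\{\rho(x),\|y-x\|\}\leq R\leq R_0. \label{eq_doubling}
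\end{gather}
The neighborhood and the constants do not depend on the LFSO.
\end{lemma}
\begin{proof}
Let $S(x,R)=\sum_{i=2}^m\|D^if(x)\|R^{i-2}$. Near $0$ we have $\|D^mf(x)\|\gtrsim1$, so $S(x,R)\gtrsim R^{m-2}$. For $\|z\|\leq1$,
\begin{align*}
    f(x+Rz)-f(x)-R\grad f(x)^Tz=\sum_{i=2}^m\frac{R^i}{i!}D^if(x)[z,\ldots,z]+O(R^{m+1}).
\end{align*}
All norms on polynomials of degree at most $m$ are equivalent, so the maximum modulus of the sum is $\asymp R^2S(x,R)$. For $R\leq R_0$ with $R_0$ small, this dominates the remainder. Hence every LFSO satisfies $L(x,R)\gtrsim S(x,R)$, while expanding the Hessian gives $L_*(x,R)\lesssim S(x,R)$.

By monotonicity, $RL(x,R)\gtrsim1$ for $R\geq R_0$. Since $\grad f(x)$ is small, it follows that $s\leq R_0$ and $\rho(x)\leq R_0$. Thus $sS(x,s)\lesssim\|\grad f(x)\|\asymp\rho S(x,\rho)$, which gives \eqref{eq_rho}. The term $i=m$ gives $s^{m-1}\lesssim\|\grad f(x)\|$, and \eqref{eq_descent} then gives \eqref{eq_cost}. For \eqref{eq_doubling}, use \eqref{eq_lfso} with $L_*(x,R)\lesssim(R/\rho)^{m-2}L_*(x,\rho)$.
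\end{proof}

The minimum in \eqref{eq_rho} is a truncated version of the reciprocal of Smale's $\gamma$ \cite{Smale1986}.

\begin{theorem}\label{thm_local}
Suppose Assumption~\ref{ass_local} holds. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item There are an LFSO and $q\in(0,1)$ such that, from every $x$ near $0$, some step satisfies $f(x^+)\leq qf(x)$.
\item There are $C>0$ and $q\in(0,1)$ such that every balanced run starting near $0$ converges to a point $x_\infty\in Z$, with $\|x_k-x_\infty\|\leq Cq^k\dist(x_0,Z)$.
\item Inequality \eqref{eq_criterion} holds near $0$, for some $K$.
\end{enumerate}
If $0$ is isolated in $Z$, these hold if and only if $P(x)>0$ for all $x\neq0$.
\end{theorem}
\begin{proof}
Points of $Z$ near $0$ are stationary, so $\rho(x)\leq\dist(x,Z)$ near $0$.

Suppose (a) holds. By \eqref{eq_descent} and \eqref{eq_rho} we have $f\lesssim\rho\|\grad f\|$ near $0$. So balanced steps satisfy $f(x^+)\leq\theta^mf(x)$ for some $\theta\in(0,1)$. By \eqref{eq_cost}, $s_k\lesssim\theta^kf_0^{1/m}$. Hence a balanced run starting close to $0$ stays close to $0$ and converges to a point of $Z$. Let $\Delta_k=\rho(x_0)+\sum_{j<k}s_j$, which is at most $R_0$ and bounds both $\rho(x_k)$ and $\|x_0-x_k\|$. If $x_k\notin Z$, then \eqref{eq_doubling} and $\rho(x_k)\|\grad f(x_k)\|\lesssim f_k$ give
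\begin{align*}
    f_0\lesssim\left(\frac{\Delta_k}{\rho(x_k)}\right)^mf_k\leq\left(\frac{\theta^k\Delta_k}{\rho(x_k)}\right)^mf_0.
\end{align*}
Thus $s_k\leq C'\theta^k\Delta_k$, with $C'$ independent of $x_0$, and so $\Delta_k\leq\rho(x_0)\prod_{j\geq0}(1+C'\theta^j)$. Summing the step lengths gives (b).

If (b) holds, choose $N$ with $Cq^N\leq1/2$. Then $\dist(x_0,Z)/2\leq\|x_N-x_0\|\leq3^N\rho(x_0)$, which gives (c).

Suppose (c) holds, and let $x\notin Z$ be near $0$. If $\grad f(x)=0$, Gr\"onwall's inequality would make $f$ constant near $x$, contradicting $D^mf(x)\neq0$. So Lemma~\ref{lem_rho}(iii) gives $\rho(x)\asymp\dist(x,Z)$. Taking $y$ in \eqref{eq_doubling} to be a nearest point of $Z$ gives $f(x)\lesssim\rho(x)\|\grad f(x)\|$, and so balanced steps satisfy (a).

Finally, let $0$ be isolated in $Z$. If (c) holds, then \eqref{eq_cost} applied to a balanced step gives $\|x\|^m\lesssim f(x)$, so $P$ is positive definite. Conversely, if $P$ is positive definite, Euler's identity gives $\|\grad f(x)\|\gtrsim\|x\|^{m-1}$. Together with $\|\grad^2f(x)\|\lesssim\|x\|^{m-2}$, this gives (c).
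\end{proof}

\begin{example}\label{ex_det}
Let $f(X)=\det(X)^2$ on $n\times n$ matrices with the Frobenius norm, where $n\geq2$. For invertible $X$, the distance to $Z$ is the least singular value $\sigma$. The function $\log|\det X|$ has gradient norm in $[\sigma^{-1},\sqrt n\,\sigma^{-1}]$ and Hessian norm at most $\sigma^{-2}$. Hence \eqref{eq_criterion} holds with $K=2\sqrt n+1$. Balanced runs therefore converge at a uniform linear rate near the zero matrix, where $Z$ is not a manifold. By \cite{Rebjock2023}, no $C^2$ PL function has this set of minimizers.
\end{example}

\section{Sublinear Rates for Analytic Functions}\label{sec_analytic}
We now ask how slow the method is when \eqref{eq_criterion} fails.

\begin{assumption}\label{ass_analytic}
Assumption~\ref{ass_local} holds, $f$ is real analytic near $0$, and $0$ is isolated in $Z$.
\end{assumption}

The function $r\mapsto\min_{\|x\|=r}f(x)$ is subanalytic, so it is $\asymp r^M$ near $0$ for a rational $M\geq m$, the \emph{growth exponent}. The form $P$ is positive definite exactly when $M=m$. We write $r=\|x\|$ and $r_k=\|x_k\|$, and let $\partial_rf$ and $\grad'f$ be the radial and spherical components of the gradient.

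We use two results from Kurdyka, Mostowski and Parusi\'nski \cite[Lemma 4.3 and Proposition 4.2]{KMP}. The first is the Bochnak--\L{}ojasiewicz inequality: for some $c_f>0$,
\begin{align}
    r\|\grad f(x)\|\geq c_ff(x)\qquad\text{near }0. \label{eq_BL}
\end{align}
The second concerns the set $W=\{x\neq0:|\partial_rf|\geq\epsilon\|\grad'f\|\}$ for a given $\epsilon>0$. Near $0$, it is a finite union of sets $W_1,\ldots,W_J$, and there are rationals $\ell_1<\cdots<\ell_J$ such that
\begin{align}
    f\asymp r^{\ell_j}\qquad\text{and}\qquad r\,\partial_rf/f\to\ell_j\qquad\text{as }x\to0\text{ in }W_j. \label{eq_KMP}
\end{align}
We fix $\epsilon=(1-\eta/2)c_f/M$ and discard any $W_j$ that does not accumulate at $0$. Since $r^M\lesssim f\lesssim r^m$, and the extrema of $f$ on spheres lie in $W$, we have $\ell_1=m$ and $\ell_J=M$. The following lemma adapts \cite[Proposition 6.2]{KMP} from gradient flow to Algorithm~\ref{alg}.

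\begin{lemma}\label{lem_exponent}
Suppose Assumption~\ref{ass_analytic} holds. There are $a>0$ and a neighborhood $\cN$ of $0$, which no run leaves, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every balanced run in $\cN$ converges to $0$.
\item Every run in $\cN$ can be assigned an \emph{exponent} $\ell\in\{\ell_1,\ldots,\ell_J\}$ with $ar_k^\ell\leq f_k\lesssim r_k^\ell$. If $\ell>m$, then $\ell\geq m+2$ and $x_k\neq0$ for all $k$.
\item If $M>m$, there is an open set $U\subset\cN$, with $0$ in its closure, from which every run has exponent $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cN$ be the component of $\{f<\tau\}$ containing $0$. It shrinks to $\{0\}$ as $\tau\to0$, and by Lemma~\ref{lem_step} no run leaves it. For small $\tau$, \eqref{eq_BL} shows that the continuous function $\rho\|\grad f\|$ is positive on $\overline\cN\setminus\{0\}$. It is summable along a balanced run, which proves (i).

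Choose $a,b>0$ so that $ar^M\leq f\leq br^m$ on $\cN$, and $ar^{\ell_j}\leq f\leq br^{\ell_j}$ on each $W_j\cap\cN$. Consider a step from a nonzero $x\in\cN\setminus W$, and let $r^+=\|x^+\|$. Projecting onto $x/r$ gives $r^+\geq r-\epsilon s$, while \eqref{eq_descent} and \eqref{eq_BL} give $0\leq f(x^+)\leq(1-M\epsilon s/r)f(x)$. So $\epsilon s\leq r/2$, and Bernoulli's inequality gives
\begin{align}
    f(x^+)/(r^+)^\ell\leq f(x)/r^\ell,\qquad\text{for all }\ell\in[m,M]. \label{eq_outside}
\end{align}
If instead $x\in W_i$ with $i\geq j\geq2$, then \eqref{eq_cost} gives $s\lesssim r^{\ell_2/m}$. So $s\leq r/2$ when $\cN$ is small, and
\begin{align}
    f(x^+)\leq br^{\ell_j}\leq2^Mb\,(r^+)^{\ell_j}. \label{eq_inside}
\end{align}

For $2\leq j\leq J$, let $U_j=\{x\in\cN:f(x)<ar^{\ell_{j-1}}\}$. This set does not contain $0$ and is disjoint from $W_1,\ldots,W_{j-1}$. When $\cN$ is small, \eqref{eq_outside} and \eqref{eq_inside} show that a run which enters $U_j$ stays there and has $f_k/r_k^{\ell_j}$ bounded. Given a run, let $j$ be the largest index for which it enters $U_j$, or $j=1$ if there is none. Then $\ell=\ell_j$ satisfies the inequalities in (ii). For (iii), take $U=U_J$, which contains the minimizers of $f$ on all small spheres.

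It remains to show that $\ell_2\geq m+2$. For a unit vector $z$, let $F(t)=t^{-m}f(tz)$. As $m$ is even, $F$ is smooth and nonnegative on an interval around $0$, where $F$ and $F''$ are bounded uniformly in $z$. Expanding $0\leq F(t\pm c\sqrt{F(t)})$ for a small constant $c$ gives Glaeser's inequality $|F'|\lesssim\sqrt F$ near $0$. On $W_2$, \eqref{eq_KMP} gives $rF'(r)/F(r)\to\ell_2-m>0$. Hence $F\lesssim r\sqrt F$ there, that is, $f\lesssim r^{m+2}$.
\end{proof}

Combining this with the cost \eqref{eq_cost} of each step gives a lower bound for all oracles.

\begin{theorem}\label{thm_lower}
Suppose Assumption~\ref{ass_analytic} holds, and consider a run in $\cN$ with exponent $\ell$. If $\ell=m$ and the run is balanced, then $x_k\to0$ R-linearly. If $\ell>m$, then for any LFSO and any radii,
\begin{align}
    \|x_k\|\gtrsim k^{-(m-1)/(\ell-m)},\qquad k\geq1. \label{eq_lower}
\end{align}
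If $M>m$, this holds with $\ell=M$ for every run starting in $U$.
\end{theorem}
\begin{proof}
If $\ell=m$, then \eqref{eq_BL} gives $\|\grad f(x_k)\|\gtrsim r_k^{m-1}$. Also $\|D^if(x_k)\|\lesssim r_k^{m-i}$, so $\rho(x_k)\gtrsim r_k$ by \eqref{eq_rho}. A balanced run therefore has $f_k-f_{k+1}\gtrsim r_k^m\asymp f_k$.

Now let $\ell>m$. If $f_k\not\to0$, then $r_k$ is bounded below and we are done. Otherwise $r_k\to0$, and $s_k/r_k\to0$ by \eqref{eq_cost}. For large $n$, let $j<n$ be the last index with $r_j\geq2r_n$. Then $j\to\infty$ as $n\to\infty$, so $r_j\leq2r_{j+1}\leq4r_n$ for large $n$. H\"older's inequality and \eqref{eq_cost} give
\begin{align*}
    r_n\leq\sum_{k=j}^{n-1}s_k\leq n^{1-1/m}\Bigg(\sum_{k=j}^{n-1}s_k^m\Bigg)^{1/m}\lesssim n^{1-1/m}f_j^{1/m}\lesssim n^{1-1/m}r_n^{\ell/m},
\end{align*}
which rearranges to \eqref{eq_lower}.
\end{proof}

Since $\ell>m$ implies $\ell\geq m+2$, a balanced run converges either linearly or no faster than $k^{-(m-1)/2}$. The slowdown can come entirely from certifying the curvature on a whole ball, as the next example shows.

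\begin{example}
For $f(u,v)=u^4/12+v^6/30$ we have $m=4$ and $M=6$, so every run from $U$ has $\|x_k\|\gtrsim k^{-3/2}$. Now use the uncertified stepsize $1/H$, where $H=\|\grad^2f\|=\max(u^2,v^4)$. With $t_1=u^2/H$ and $t_2=v^4/H$, one step gives $(u^+)^2=Ht_1(1-t_1/3)^2$ and $(v^+)^4=Ht_2(1-t_2/5)^4$. Both are at most $4H/9$, so this method converges linearly from every starting point.
\end{example}

For convex functions we can add an upper bound, and show that fast runs are exceptional. We use a standard fact, proved by considering the increments of $t_k^{-\beta}$. If $t_k$ decreases to $0$ and $t_k-t_{k+1}\gtrsim t_k^{1+\beta}$ with $\beta>0$, then $t_k\lesssim k^{-1/\beta}$. For positive $t_k$, the same holds with $\asymp$ in both places.

\begin{theorem}\label{thm_convex}
Suppose Assumption~\ref{ass_analytic} holds, $f$ is convex and $M>m$. Then every balanced run satisfies
\begin{align*}
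    \|x_k\|\lesssim k^{-m/(2(M-m))}.
\end{align*}
Also, $E=\{P=0\}$ is a nonzero subspace. There is a constant $C$ such that every run in $\cN$ which converges to $0$ with exponent $m$ starts in the cusp $\|\operatorname{proj}_Ex_0\|\leq C\|x_0\|^2$.
\end{theorem}
\begin{proof}
The sublevel sets are bounded, so balanced runs converge to $0$ as in Lemma~\ref{lem_exponent}(i). We bound the derivatives of $f$ by a doubling argument of the kind used for convex functions of finite type \cite{BNW}. Let $x\neq0$ be small. On $[0,2]$, the function $t\mapsto f(tx)$ differs from its Taylor polynomial of degree $\lceil M\rceil$ by $O(r^M)=O(f(x))$. On $[0,1]$ it lies between $0$ and $f(x)$. Equivalence of norms on polynomials then gives $f(2x)\lesssim f(x)$. Let $\sigma=f(x)^{1/m}$. For $\|z\|\leq\sigma$, convexity gives
\begin{align*}
    0\leq f(x+z)\leq\tfrac12f(2x)+\tfrac12f(2z)\lesssim\sigma^m.
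\end{align*}
The Taylor polynomial of degree $m$ at $x$ is therefore $O(\sigma^m)$ on this ball, and so $\|D^if(x)\|\lesssim\sigma^{m-i}$ for $1\leq i\leq m$. By \eqref{eq_rho}, and since $\|\grad f(x)\|\lesssim\sigma^{m-1}$,
\begin{align*}
    \rho(x)\gtrsim\sigma\min_{2\leq i\leq m}\left(\frac{\|\grad f(x)\|}{\sigma^{m-1}}\right)^{1/(i-1)}\gtrsim\frac{\|\grad f(x)\|}{\sigma^{m-2}}.
\end{align*}
Also $\|\grad f\|\geq f/r\gtrsim f^{1-1/M}$. Hence $f_k-f_{k+1}\gtrsim f_k^{1+2/m-2/M}$, and the first claim follows from $r_k\lesssim f_k^{1/M}$.

The form $P=\lim_{t\to0}t^{-m}f(t\,\cdot)$ is convex and even. So $E$ is a subspace and $P$ is invariant under translations by $E$, which gives $\|\operatorname{proj}_E\grad f\|\lesssim r^m$. A run with exponent $m$ has $\|\grad f(x_k)\|\geq ac_fr_k^{m-1}$. Thus, with constants independent of the run,
\begin{align*}
    \|\operatorname{proj}_E(x_{k+1}-x_k)\|\lesssim\frac{(f_k-f_{k+1})\,r_k^m}{\|\grad f(x_k)\|^2}\lesssim(f_k-f_{k+1})f_k^{2/m-1}\lesssim f_k^{2/m}-f_{k+1}^{2/m}.
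\end{align*}
Summing gives $\|\operatorname{proj}_Ex_0\|\lesssim f_0^{2/m}\lesssim r_0^2$.
\end{proof}

If $m\geq4$, this upper bound improves on the rate $k^{-2/(M-2)}$ that restarted accelerated methods guarantee under uniform smoothness and growth of order $M$ \cite{Roulet2020}. So the oracle remains useful whenever the Hessian vanishes at the minimizer.

\section{Exact Rates in Low Dimensions}\label{sec_exact}
The gap in \eqref{eq_window} cannot be closed using $m$ and $M$ alone. In this section we identify what determines the rate in the plane, and then show that the gap is filled in three dimensions.

\subsection{Two Variables}
Suppose Assumption~\ref{ass_analytic} holds with $d=2$, and let $e$ be a unit vector with $P(e)=0$. Choose orthonormal coordinates $(u,v)$ with $e=(0,1)$, and write $f_u,f_v$ for partial derivatives. Then $P=u^jQ$ with $j\geq1$ and $Q(e)\neq0$. So there is a $\tau>0$ such that $|P_u|>|P_v|$ whenever $0<|u|\leq\tau v$. For a small $\bar v>0$, let
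\begin{align*}
    \Sigma=\{(u,v):|u|\leq\tau v,\ 0<v<\bar v\},\qquad Y=\{x\in\Sigma:|f_u(x)|\leq|f_v(x)|\}.
\end{align*}
The set $Y$ does not meet the sides of $\Sigma$. By the Newton--Puiseux theorem, $\{f_u^2=f_v^2\}\cap\Sigma$ consists of finitely many arcs $\Gamma(v)=(\gamma(v),v)$, where $\gamma$ is a convergent fractional power series. The choice of $\tau$ forces $\gamma(v)=o(v)$. We call these the \emph{valley arcs} tangent to $e$.

\begin{definition}
For a valley arc $\Gamma$, define rationals $\nu_i$ by $\|D^if(\Gamma(v))\|\asymp v^{\nu_i}$, with $\nu_i=\infty$ if this derivative vanishes identically. The \emph{degree} of $\Gamma$ is
\begin{align}
    \delta(\Gamma)=\max_{2\leq i\leq m}\frac{\nu_1-\nu_i}{i-1}. \label{eq_degree}
\end{align}
For $\Lambda>0$, its \emph{canyon} is $\cC_\Lambda(\Gamma)=\{(u,v)\in\Sigma:|u-\gamma(v)|\leq\Lambda v^{\delta(\Gamma)}\}$.
\end{definition}

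These are real counterparts of the gradient degree and gradient canyon, which Koike, Kuo and P\u{a}unescu \cite{KKP} used to study the curvature of complex level curves. The next lemma parallels the Newton polygon computation in \cite[Lemma 3.2]{KKP}.

\begin{lemma}\label{lem_canyon}
Let $\Gamma$ be a valley arc, and set $\delta=\delta(\Gamma)$ and $\ell=\nu_1+1$. Then $\delta>1$. For each fixed $\Lambda$, on $\cC_\Lambda(\Gamma)$ near $0$ we have
\begin{align*}
    f\asymp v^\ell,\qquad\|\grad f\|\asymp v^{\ell-1},\qquad\rho\asymp v^\delta.
\end{align*}
For each sufficiently large $\Lambda$, the curves $u=\gamma(v)\pm\Lambda v^\delta$ avoid $Y$ near $0$.
\end{lemma}
\begin{proof}
The series $f(\Gamma(v))$ has a leading term $\alpha v^{\ell'}$ with $\alpha>0$, and $\ell'>m$ because $P(e)=0$. On $\Gamma$ we have $|f_u|=|f_v|$ and $\gamma'\to0$, so differentiating gives $f_v=(\alpha\ell'+o(1))v^{\ell'-1}$. Hence $\ell'=\ell$. As $\nu_m=0$, we get $\delta\geq(\ell-1)/(m-1)>1$.

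By \eqref{eq_degree}, the tensors $v^{(i-1)\delta-\nu_1}D^if(\Gamma(v))$ have finite limits $T_i$ for $1\leq i\leq m$, and $T_i\neq0$ for some $i\geq2$. Let $\Pi(z)=\sum_{i=1}^mT_i[z,\ldots,z]/i!$. Taylor's theorem gives
\begin{align}
    v^{(i-1)\delta-\nu_1}D^if(\Gamma(v)+v^\delta z)\to D^i\Pi(z),\qquad1\leq i\leq m, \label{eq_blowup}
\end{align}
uniformly for bounded $z$, because the remainder is $O(v^{m\delta-\nu_1})=O(v^\delta)$. For $1\leq i<m$, termwise differentiation of the series $D^if(\Gamma(v))=O(v^{\nu_1-(i-1)\delta})$ gives
\begin{align*}
    v^{i\delta-\nu_1}D^{i+1}f(\Gamma(v))[\Gamma'(v)]=O(v^{\delta-1})\to0.
\end{align*}
Since $\Gamma'(v)\to e$, we get $T_{i+1}[e]=0$. Therefore $\grad\Pi(z)=(p(z_1),\alpha\ell)$ for a nonconstant polynomial $p$.

Now \eqref{eq_blowup} gives $\|\grad f\|\asymp v^{\ell-1}$ on the canyon, and so $f=f(\Gamma(v))+O(v^{\ell-1+\delta})\asymp v^\ell$. Together with \eqref{eq_rho}, it also gives $\rho\gtrsim v^\delta$. The reverse bound holds on $\Gamma$ by \eqref{eq_rho} and \eqref{eq_degree}, and extends to the canyon because $\rho$ is Lipschitz. The last claim holds whenever $|p(\pm\Lambda)|>\alpha\ell$.
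\end{proof}

\begin{theorem}\label{thm_plane}
Suppose Assumption~\ref{ass_analytic} holds, $d=2$ and $\eta\leq1$. Consider a balanced run in $\cN$ that does not converge R-linearly. Then $x_k/\|x_k\|$ converges to a zero $e$ of $P$, and there is a valley arc $\Gamma$ tangent to $e$ such that the run eventually stays in a canyon of $\Gamma$ and
\begin{align*}
    \|x_k\|\asymp k^{-1/(\delta(\Gamma)-1)}.
\end{align*}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm_lower}, the exponent of the run exceeds $m$. Hence $P(x_k/r_k)\to0$ and $s_k/r_k\to0$. As $P$ has finitely many zeros on the unit circle, $x_k/r_k$ converges to one of them, $e$. In the coordinates above, $x_k=(u_k,v_k)\in\Sigma$ for large $k$, and $u_k=o(v_k)$.

We first cover $Y$ by separated canyons. Each point of $Y$ is joined to a valley arc by a horizontal segment in $Y$. By the last claim of Lemma~\ref{lem_canyon}, the canyons therefore cover $Y$ near $0$ when $\Lambda$ is large. Suppose two arcs with degrees $\delta\leq\tilde\delta$ satisfy $|\gamma-\tilde\gamma|=O(v^\delta)$. Then every canyon of the second lies in a wider canyon of the first, and we discard the second. After repeating this and increasing $\Lambda$, the set $Y$ is covered near $0$ by canyons $\cC_\Lambda(\Gamma_j)$ whose arcs satisfy
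\begin{align}
    v^{\delta_i}+v^{\delta_j}=o(|\gamma_i(v)-\gamma_j(v)|),\qquad i\neq j. \label{eq_separation}
\end{align}
After reducing $\bar v$, the rest of $\Sigma$ consists of finitely many connected gaps, bounded by canyon walls or sides of $\Sigma$. In each gap $|f_u|>|f_v|$, so $f_u$ has constant sign.

Let $\cG$ be a gap visited infinitely often. By reflection we may assume $f_u>0$ on $\cG$. A step from $\cG$ then satisfies
\begin{align}
    u_k-u_{k+1}>|v_k-v_{k+1}|. \label{eq_oneway}
\end{align}
So it decreases $u-\beta(v)$ for any function $\beta$ with $|\beta'|\leq1$. The walls have derivatives tending to $0$, so for large $k$ the run cannot leave $\cG$ to the right. Nor can it stay in $\cG$ forever, since summing \eqref{eq_oneway} would give $u_k\geq v_k$. Hence $\cG$ has a left wall $\beta(v)=\gamma_j(v)+\Lambda v^{\delta_j}$, and $u_k\leq\beta(v_k)$ infinitely often.

Suppose a step starts in $\{u\leq\beta(v)\}$ and ends outside it, crossing the wall at a point $z=(z_1,z_2)$. Since $\eta\leq1$, Lemmas~\ref{lem_rho} and~\ref{lem_canyon} give
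\begin{align*}
    \|x_{k+1}-z\|=s_k-\|z-x_k\|\leq\rho(x_k)-\|z-x_k\|\leq\rho(z)\lesssim z_2^{\delta_j}.
\end{align*}
In particular $v_{k+1}/z_2\to1$, and the step ends in $\{u\leq\beta(v)+\Lambda_1v^{\delta_j}\}$ for a fixed $\Lambda_1$. Near $0$, the part of this set to the right of the wall lies in $\cG$ by \eqref{eq_separation}, and there \eqref{eq_oneway} prevents escape. So the run eventually stays in this set. Thus all but finitely many iterates in $\cG$ lie in $\cC_{\Lambda+\Lambda_1}(\Gamma_j)$.

Applying this to each gap, the run eventually lies in $\bigcup_j\cC_{\Lambda_2}(\Gamma_j)$ for some $\Lambda_2$. A step from the $j$th of these canyons has length $O(v^{\delta_j})$, so by \eqref{eq_separation} it cannot reach another. The run therefore stays in one canyon. There, \eqref{eq_descent} and Lemma~\ref{lem_canyon} give
\begin{align*}
    f_k-f_{k+1}\asymp v_k^{\delta+\ell-1}\asymp f_k^{1+(\delta-1)/\ell}.
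\end{align*}
Hence $r_k\asymp f_k^{1/\ell}\asymp k^{-1/(\delta-1)}$.
\end{proof}

\begin{example}\label{ex_sharp}
Let $m<M$ be even. For $f=u^m+v^M$, the valley arcs are $mu^{m-1}=\pm Mv^{M-1}$. On them $\nu_i=(m-i)(M-1)/(m-1)$ for $1\leq i\leq m$, so $\delta=(M-1)/(m-1)$. Thus the lower bound in \eqref{eq_window} is attained.

If $M=nm$ for an integer $n\geq2$, take $f=(u^2+v^{2n})^{m/2}$ instead. The valley arcs are $u=\pm nv^{2n-1}$, on which $\nu_1=M-1$, $\nu_2=M-2n$ and $\nu_i\geq M-in$. So $\delta=2n-1$, and the upper bound in \eqref{eq_window} is attained. For instance, $u^4+v^8$ and $(u^2+v^4)^2$ are within a factor of two of each other, but their rates are $k^{-3/4}$ and $k^{-1/2}$.
\end{example}

\subsection{Three Variables}
The exponents in Theorem~\ref{thm_plane} are rational. With one more variable, the exponent can vary continuously with a coefficient of $f$.

\begin{theorem}\label{thm_space}
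Let $m\geq4$ be even, $M=nm$ for an integer $n\geq2$, and $\eta\leq1$. Let $\theta$ be any real number with
\begin{align*}
    \frac{m}{2(M-m)}<\theta\leq\frac{m-1}{M-m}.
\end{align*}
Then there is a convex polynomial on $\R^3$, with multiplicity $m$ and growth exponent $M$ at its minimizer $0$, whose balanced runs satisfy $\|x_k\|\asymp k^{-\theta}$ from an open set of starting points accumulating at $0$.
\end{theorem}
\begin{proof}
For $1<c\leq(M-1)/(M-n)$, let
\begin{align*}
    f(u,v,w)=(u^2+v^{2n})^{m/2}+(cv^2+w^2)^{M/2},\qquad\nu=M-2-c(M-2n).
\end{align*}
This polynomial is convex and has the required $m$ and $M$. As $c$ varies, $1/\nu$ covers the stated interval, so we choose $c$ with $1/\nu=\theta$.

Let $\Omega$ be the region where $w>0$ is small, $|\log(v/w^c)|<1$ and $|u|<v^n$. Put $\sigma=v^n$. On $\Omega$ we have $\sigma^{m-2}\asymp w^{M-2-\nu}$ and $\sigma^{m-1}\gtrsim w^{M-1}$. The gradient is $(a_1u,a_2v,a_3w)$, where
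\begin{align*}
    a_1&=m(u^2+v^{2n})^{m/2-1}\asymp\sigma^{m-2},\qquad a_3=M(cv^2+w^2)^{M/2-1}\asymp w^{M-2},\\
    a_2&=ca_3+nv^{2n-2}a_1=a_3\,(c+O(w^\kappa)),
\end{align*}
with $\kappa=\min\{\nu,(c-1)(M-2)\}>0$. Thus $\|\grad f\|\lesssim\sigma^{m-1}$. A balanced step has $\lambda\geq f_{uu}\geq a_1$, and so $s\lesssim\sigma$. As $\sigma=o(v)$, the two terms of $f$ have Hessians of size $O(\sigma^{m-2})$ and $O(w^{M-2})$ on $B(x,s)$. Hence $\lambda\asymp\sigma^{m-2}$.

It follows that $\xi:=\eta a_3/\lambda\asymp w^\nu$ and, for a constant $c_0>0$,
\begin{align*}
    |u^+|\leq(1-c_0)|u|,\qquad v^+=(1-c\xi+O(\xi w^\kappa))\,v,\qquad w^+=(1-\xi)\,w.
\end{align*}
So the condition $|u|<v^n$ is preserved. The change in $\log(v/w^c)$ is $O(\xi w^\kappa)=O(w^\kappa-(w^+)^\kappa)$, and these changes sum to $O(w_0^\kappa)$. A run therefore stays in $\Omega$ if it starts there with $|\log(v_0/w_0^c)|<1/2$ and $w_0$ small enough. Along it, $w_k-w_{k+1}\asymp w_k^{1+\nu}$, and so $\|x_k\|\asymp w_k\asymp k^{-1/\nu}$.
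\end{proof}

\section{Rates for Linear Regression}\label{sec_regression}
Finally, we consider $f(x)=\|Ax-b\|_{2p}^{2p}$, where $p\geq2$ is an integer and $A\in\R^{n\times d}$ has rows $a_i$. The linear rate in \cite{BRR} assumes full row rank and $\kappa(A)^4<n/(n-1)$. We show that whether the rate is linear depends only on the rows with nonzero optimal residual.

All steps lie in the row space of $A$, and $f$ is constant along its orthogonal complement. So we may assume that $A$ has full column rank. Let $x^*$ be the unique minimizer, $z=Ax^*-b$, and $I=\{i:z_i\neq0\}$.

\begin{theorem}
Suppose $A$ has full column rank and $d\geq2$.
\begin{enumerate}[label=(\roman*)]
\item If $I$ is empty, there are $C>0$ and $q<1$ such that every balanced run satisfies $\|x_k-x^*\|\leq Cq^k\|x_0-x^*\|$.
\item If the rows indexed by $I$ span $\R^d$, every balanced run converges R-linearly.
\item Otherwise, every balanced run satisfies $\|x_k-x^*\|\lesssim k^{-1/(2p-2)}$. From a nonempty open set of starting points, every run with every LFSO satisfies $\|x_k-x^*\|\gtrsim k^{-1/(2p-2)}$.
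\end{enumerate}
\end{theorem}
\begin{proof}
In case (i), $f$ is a positive definite form in $x-x^*$. So \eqref{eq_criterion} holds globally by homogeneity, and Theorem~\ref{thm_global} applies. In the other cases $\grad^2f(x^*)=2p(2p-1)\sum_{i\in I}z_i^{2p-2}a_ia_i^T$ is nonzero, so $m=2$. In case (ii) this matrix is positive definite. Balanced runs converge to $x^*$ as in Theorem~\ref{thm_convex}, and Theorem~\ref{thm_local} gives the rate. In case (iii), write $t=Ay$. Since $\grad f(x^*)=0$,
\begin{align*}
    f(x^*+y)-f(x^*)=\sum_{i=1}^n\left[(z_i+t_i)^{2p}-z_i^{2p}-2pz_i^{2p-1}t_i\right]\gtrsim\sum_{i=1}^nt_i^{2p}.
\end{align*}
The inequality holds by homogeneity, because $(\zeta+1)^{2p}-\zeta^{2p}-2p\zeta^{2p-1}$ is positive and coercive in $\zeta$. The two sums are equal when $y$ is orthogonal to the rows indexed by $I$. Hence $M=2p$, and Theorems~\ref{thm_lower} and~\ref{thm_convex} apply.
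\end{proof}

Part (i) also holds for the explicit oracle and the radii $R_k=\|Ax_k-b\|_\infty$ of \cite{BRR}. These give $\lambda_k\asymp\|x_k-x^*\|^{2p-2}$, so $s_k\gtrsim\|x_k-x^*\|$, which is all the proof of Theorem~\ref{thm_global} needs. The restriction on $\kappa(A)$ can therefore be dropped. On the other hand, case (iii) occurs for very well-conditioned problems, such as $(u-1)^4+(u+1)^4+v^4$.

\section{Conclusions and Future Work}
Linear convergence with an LFSO is characterized by the single inequality \eqref{eq_criterion}. For a unique minimizer in dimension at least two, this inequality says that the objective is a smooth PL function with rescaled values. At an isolated analytic minimizer where it fails, every oracle is limited to a polynomial rate from an open set of starting points. We gave a sharp bound on this rate and, for balanced runs, an exact formula in the plane.

Several questions remain. We do not know whether every sublinear balanced run has a well-defined rate exponent when $d\geq3$, and Theorem~\ref{thm_plane} leaves open the range $1<\eta<2$. It would also be interesting to describe the sets $Z$ that can occur in \eqref{eq_criterion}, and to study oracles that certify curvature on ellipsoids in place of balls.

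\end{document}
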